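\documentclass[reprint,amsmath,amssymb,aps,pra]{revtex4-2}
\usepackage{amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\newcommand{\calM}{\mathcal{M}}
\newcommand{\calN}{\mathcal{N}}
\newcommand{\calR}{\mathcal{R}}
\newcommand{\calX}{\mathcal{X}}
\newcommand{\calY}{\mathcal{Y}}
\newcommand{\calZ}{\mathcal{Z}}
\newcommand{\bbr}{\mathbb{R}}
\newcommand{\rmd}{\mathrm{d}}

\begin{document}

\title{A level-set proof of the Lipschitz generalization bound for quantum models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A trained model is useful only if its performance carries over to new data.
For quantum models with trainable encoding, Berberich, Fink, Pranji\'c, Tutschku, and Holm bounded the generalization error in terms of the size of the encoding parameters.
Their proof relies on the theory of algorithmic robustness and, through it, on a concentration inequality for multinomial vectors.
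In this paper, we give a short proof that needs neither.
We cover the data space by small balls, enclose each level set of the loss in a union of these balls, and integrate over the level.
The only probabilistic tools are Markov's inequality and a union bound.
The result has the original constants and holds for all parameter values at once, so it applies to any training method.
\end{abstract}

\maketitle

\section{Introduction}\label{sec:introduction}

A model whose output changes slowly with its input has little room to memorize its training data.
This principle is usually quantified by a Lipschitz bound of the model $f$, i.e., a number $L$ such that
\begin{align}
|f(x)-f(x')|\leq L\lVert x-x'\rVert
\end{align}
for all inputs $x,x'$.
Xu and Mannor~\cite{xu} turned the principle into a general theorem.
They call a learning algorithm robust if the data space has a finite partition such that the loss varies little on each cell containing a training point, and they show that robust algorithms generalize.
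Their proof averages the loss over each cell and controls the cell counts by the Bretagnolle--Huber--Carol (BHC) inequality~\cite[Proposition A.6.6]{vdv}.
Later refinements give data-dependent bounds~\cite{kawaguchi,than}.
They keep the partition and use finer multinomial estimates.

In quantum machine learning (QML), the sensitivity of a model to its input is governed by the data encoding.
This is especially relevant for data re-uploading circuits~\cite{perez}, whose encoding can be trained.
Generalization bounds for QML have been derived from the encoding strategy~\cite{caro}, from PAC-Bayesian arguments~\cite{pacbayes}, and from margins~\cite{ryu}.
Berberich \emph{et al.}~\cite{source} proved a bound that depends on the values of the encoding parameters, and they used it to motivate a regularized training scheme.
They compute a Lipschitz bound of the circuit and then apply two theorems of~\cite{xu}, which contain all of the probabilistic work.
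This is the simplest earlier proof that we know of.

\subsection*{Contribution}

We give a self-contained proof of the main theorem of~\cite{source} (Theorem IV.1 there, with full version Theorem B.1).
It uses no partition, no cell averages, and no multinomial inequality.
They are replaced by one observation: the small balls that meet a level set of the loss cover that level set and lie inside a slightly lower one.

The ingredients are classical, and our contribution is the shorter route through them.
Comparing two measures by enlarging sets is due to Prokhorov~\cite{prokhorov}.
Dudley~\cite{dudley} used covering numbers to make this comparison for empirical measures, and the Prokhorov metric has appeared in other generalization bounds~\cite{zhang}.
Integration over level sets is familiar from the portmanteau theorem~\cite{billingsley}.
Our tail estimate uses Chernoff's method~\cite{chernoff}.
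The union bound over all subfamilies of a finite family of sets also underlies the BHC inequality, and it appears in the treatment of Markovian data in the preprint version of~\cite{xu}.
The gate-by-gate derivative estimate is standard for variational circuits, see, e.g.,~\cite{lerch}.
Our proof of the theorem invokes no result from these works.

\subsection*{Outline}

Section~\ref{sec:models} fixes the model class and its Lipschitz bound.
Section~\ref{sec:generalization} states the generalization bound and explains the proof, and Section~\ref{sec:benefits} compares it with the earlier one.
Section~\ref{sec:conclusion} contains closing remarks.
The complete proof occupies Appendices~\ref{app:lipschitz} and~\ref{app:proof}.
Appendix~\ref{app:norms} relates our norm conventions to those of~\cite{source}.

\section{Quantum models with trainable encoding}\label{sec:models}

Let $H_1,\dots,H_N$ and $\calM$ be Hermitian operators on a finite number of qubits with initial state $|0\rangle$.
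For gate angles $\tau\in\bbr^N$, define
\begin{align}
U(\tau)&=e^{-i\tau_NH_N}\cdots e^{-i\tau_1H_1},\\
F(\tau)&=\langle0|U(\tau)^\dagger\calM U(\tau)|0\rangle.
\end{align}
In the model of~\cite{source}, each angle is an affine function of the input $x\in\bbr^d$, i.e.,
\begin{align}\label{eq:model}
f_\Theta(x)=F(w_1^\top x+\theta_1,\dots,w_N^\top x+\theta_N).
\end{align}
Here, $\Theta$ collects the trainable parameters $w_j\in\bbr^d$ and $\theta_j\in\bbr$.

Operators carry the spectral norm.
Inputs are measured in an arbitrary norm $\lVert\cdot\rVert$, and weights in the dual norm $\lVert w\rVert_*=\max_{\lVert v\rVert\leq1}|w^\top v|$.
In the Euclidean case, the two coincide.
As found in~\cite{source}, the model~\eqref{eq:model} has the Lipschitz bound
\begin{align}\label{eq:lipschitz}
L_\Theta=2\lVert\calM\rVert\sum_{j=1}^N\lVert w_j\rVert_*\lVert H_j\rVert.
\end{align}
We prove this in Appendix~\ref{app:lipschitz} by changing one angle at a time.

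\section{Generalization via level sets}\label{sec:generalization}

Let $z_k=(x_k,y_k)$, $k=1,\dots,n$, be independent samples from a distribution $P$ on $\calZ=\calX\times\calY\subseteq\bbr^d\times\bbr$.
We write $P_n$ for their empirical distribution, so $P_n(A)$ is the fraction of samples lying in $A$.
For a loss $\ell$ and a model $f:\calX\to\calY$, the expected and empirical risks are
\begin{align}
\calR(f)&=\int\ell(y,f(x))\,\rmd P(x,y),\\
\calR_n(f)&=\int\ell(y,f(x))\,\rmd P_n(x,y).
\end{align}

\begin{theorem}\label{thm:informal}
(informal version, cf.~\cite{source})
For a compact data space and a Lipschitz loss, there are $C_1,C_2>0$ such that, with high probability,
\begin{align}\label{eq:informal}
|\calR(f_\Theta)-\calR_n(f_\Theta)|\leq C_1\max\{1,L_\Theta\}+\frac{C_2}{\sqrt n}
\end{align}
holds for all $\Theta$ simultaneously.
\end{theorem}

Appendix~\ref{app:proof} gives the precise statement and its proof.
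The maximum in~\eqref{eq:informal} is suppressed in the informal version of~\cite{source} but present in its full version, whose constants we reproduce.
For a single $\Theta$ chosen before seeing the data, Hoeffding's inequality would suffice.
Trained parameters depend on the data, which is why we prove the simultaneous statement.

The idea of the proof is as follows.
Cover $\calZ$ by $K$ small balls, which may overlap.
These balls form at most $2^K$ unions.
Hence, with high probability, every such union $A$ satisfies $P(A)\leq P_n(A)+\eta$, where $\eta$ is of order $\sqrt{K/n}$.
This event does not involve the model.
Now suppose that $g(x,y)=\ell(y,f_\Theta(x))$ varies by at most $\omega$ on each ball.
The union $A$ of the balls that meet $\{g>t\}$ satisfies
\begin{align*}
\{g>t\}\subseteq A\subseteq\{g+\omega>t\},
\end{align*}
and therefore
\begin{align}\label{eq:idea}
P(g>t)\leq P_n(g+\omega>t)+\eta.
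\end{align}
Integrating over $t$ turns these probabilities into risks.

\section{Benefits of the level-set argument}\label{sec:benefits}

Once its citations are unfolded, the earlier proof passes from the Lipschitz bound to the theorem in five steps:
\begin{enumerate}
\item Convert the cover into a partition and verify robustness.
\item Expand the expected risk in conditional expectations on the cells.
\item Insert a hybrid risk, made of true cell averages and empirical cell weights, and bound its distance to each of the two risks.
This produces the $1$-norm deviation of a multinomial vector.
\item Rewrite that deviation as a maximum over unions of cells.
\item Apply Hoeffding's inequality and a union bound.
\end{enumerate}
The last two steps form the usual proof of the BHC inequality.
Thus, Steps 1--4 serve to reduce a statement about functions to a statement about finitely many sets.
Level sets make this reduction directly.
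Only Step 5 remains, and there the elementary estimate $e^{-\eta}\leq1-\eta+\eta^2/2$ takes the place of Hoeffding's inequality.

The shorter proof is no less general.
The inclusion $A\subseteq\{g+\omega>t\}$ is needed only at the sample points.
With cells in place of balls, the argument therefore also proves the theorem of~\cite{xu} for arbitrary robust algorithms with independent samples.

Moreover, \eqref{eq:idea} controls the whole distribution of the loss, not only its mean.
For example, consider labels $\calY=\{-1,+1\}$ and the function $g(x,y)=-yf_\Theta(x)$.
Points at distance at most $\gamma<2$ have the same label, so Lemma~\ref{lem:level} below applies with $\omega=\gamma L_\Theta$.
At $t=0$, it gives the margin bound
\begin{align}
P\big(yf_\Theta(x)<0\big)\leq P_n\big(yf_\Theta(x)<\gamma L_\Theta\big)+\eta
\end{align}
on the probability of predicting the wrong sign.

\section{Conclusion}\label{sec:conclusion}

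We derived the generalization bound of~\cite{source} from a derivative estimate for a single gate, a tail estimate for a single set, and an inclusion of level sets.
The circuit enters only through the variation of the loss on small balls.
Hence, any sharper estimate of this variation, including one for a nonlinear encoding, can be inserted without changing the probabilistic argument.

\appendix

\section{Proof of the Lipschitz bound}\label{app:lipschitz}

Fix all angles except $\tau_j$.
Let $|\psi\rangle$ be the state after gate $j$, and let $V$ be the product of the later gates.
Then $F=\langle\psi|V^\dagger\calM V|\psi\rangle$, where $V$ is unitary and independent of $\tau_j$, and the unit vector $|\psi\rangle$ has derivative $-iH_j|\psi\rangle$.
Thus,
\begin{align}
\Big|\frac{\partial F}{\partial\tau_j}\Big|
\leq2\big|\langle\psi|V^\dagger\calM VH_j|\psi\rangle\big|
\leq2\lVert\calM\rVert\lVert H_j\rVert.
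\end{align}
Passing from $x'$ to $x$ changes the $j$th angle by $w_j^\top(x-x')$.
Making these changes one after another gives
\begin{align}\nonumber
|f_\Theta(x)-f_\Theta(x')|
&\leq2\lVert\calM\rVert\sum_{j=1}^N\lVert H_j\rVert\,|w_j^\top(x-x')|\\
&\leq L_\Theta\lVert x-x'\rVert.\label{eq:lipschitz_proved}
\end{align}

\section{Precise statement and proof of Theorem~\ref{thm:informal}}\label{app:proof}

Fix $p\in[1,\infty]$ and measure data points in the norm
\begin{align}\label{eq:pair_norm}
\lVert(x,y)\rVert=\big\lVert(\lVert x\rVert,|y|)\big\rVert_p.
\end{align}
If the inputs carry the $p$-norm, this is the $p$-norm on $\bbr^{d+1}$.

\begin{definition}
The covering number $\calN(r,\calZ)$ is the least number of closed balls of radius $r$ that cover $\calZ$.
\end{definition}

It makes no difference below whether the centers are required to lie in $\calZ$.
For compact $\calZ$, $\gamma>0$, and $\delta\in(0,1)$, we set
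\begin{align}\label{eq:eta}
K=\calN\Big(\frac\gamma2,\calZ\Big),\quad
\eta=\sqrt{\frac{2K\ln2+2\ln(1/\delta)}{n}},
\end{align}
so that $e^{-n\eta^2/2}=2^{-K}\delta$.
We begin with a statement about arbitrary functions of the data.

\begin{lemma}\label{lem:level}
With probability at least $1-\delta$, the following holds for all $\omega\geq0$ and all Borel functions $g:\calZ\to\bbr$ such that $|g(z)-g(z')|\leq\omega$ whenever $\lVert z-z'\rVert\leq\gamma$.
For every $t\in\bbr$,
\begin{align}\label{eq:tail}
P(g>t)\leq P_n(g+\omega>t)+\eta.
\end{align}
If, in addition, $0\leq g\leq M$, then
\begin{align}\label{eq:mean}
\Big|\int g\,\rmd P-\int g\,\rmd P_n\Big|\leq\omega+M\eta.
\end{align}
\end{lemma}

\begin{proof}
Fix $K$ closed balls of radius $\gamma/2$ covering $\calZ$, and intersect each of them with $\calZ$.

\textbf{Unions of balls:}
Let $A$ be a union of some of these balls, and let $q=P(A)$.
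Since $e^{-\eta}\leq1-\eta+\eta^2/2$, each sample satisfies
\begin{align}
\mathbb E\,e^{-\eta\mathbf 1_A(z_k)}\leq1-\eta q+\frac{\eta^2}{2}\leq e^{-\eta q+\eta^2/2}.
\end{align}
Markov's inequality and independence yield
\begin{align}\nonumber
\Pr\big[P_n(A)<q-\eta\big]
&\leq e^{n\eta(q-\eta)}\,\mathbb E\,e^{-n\eta P_n(A)}\\
&\leq e^{-n\eta^2/2}=2^{-K}\delta.
\end{align}
There are at most $2^K$ unions, including the empty one.
Hence, with probability at least $1-\delta$, all of them satisfy
\begin{align}\label{eq:event}
P(A)\leq P_n(A)+\eta.
\end{align}
We assume this for the rest of the proof, which is deterministic.

\textbf{Level sets:}
Given $g$ and $t$, let $A$ be the union of the balls that contain a point with $g>t$.
The balls cover $\calZ$, and $g$ varies by at most $\omega$ on each of them.
Therefore,
\begin{align}
\{g>t\}\subseteq A\subseteq\{g+\omega>t\},
\end{align}
and~\eqref{eq:event} gives~\eqref{eq:tail}.

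Now let $0\leq g\leq M$.
For $u\geq0$, we have $\int_0^M\mathbf 1_{\{u>t\}}\,\rmd t=\min\{u,M\}$.
Integrating~\eqref{eq:tail} over $t\in[0,M]$ thus gives
\begin{align}
\int g\,\rmd P\leq\int g\,\rmd P_n+\omega+M\eta.
\end{align}
The function $M-g$ satisfies the same hypotheses, and it gives the other half of~\eqref{eq:mean}.
\end{proof}

Applying the lemma to the loss of the quantum model, we obtain~\cite[Theorem B.1]{source}.
We take $\delta<1$, since the claim is empty otherwise.

\begin{theorem}\label{thm:full}
Assume that
\begin{enumerate}
\item $\calZ$ is compact, and
\item the loss $\ell:\calY\times\calY\to[0,M]$ has the Lipschitz bound $L_\ell$ with respect to the $p$-norm on $\bbr^2$.
\end{enumerate}
Let $\gamma>0$ and $\delta\in(0,1)$.
With probability at least $1-\delta$, every quantum model $f_\Theta:\calX\to\calY$ of the form~\eqref{eq:model} satisfies
\begin{align}\label{eq:full}
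&|\calR(f_\Theta)-\calR_n(f_\Theta)|\\\nonumber
&\leq\gamma L_\ell\max\Big\{1,2\lVert\calM\rVert\sum_{j=1}^N\lVert w_j\rVert_*\lVert H_j\rVert\Big\}\\\nonumber
&\quad+M\sqrt{\frac{2\calN(\frac\gamma2,\calZ)\ln2+2\ln(\frac1\delta)}{n}}.
\end{align}
\end{theorem}

\begin{proof}
Let $g(x,y)=\ell(y,f_\Theta(x))$.
For $z=(x,y)$ and $z'=(x',y')$ in $\calZ$, inequality~\eqref{eq:lipschitz_proved} gives
\begin{align}\nonumber
|g(z)-g(z')|
&\leq L_\ell\big\lVert(|y-y'|,L_\Theta\lVert x-x'\rVert)\big\rVert_p\\
&\leq L_\ell\max\{1,L_\Theta\}\lVert z-z'\rVert.
\end{align}
Hence, \eqref{eq:full} is~\eqref{eq:mean} with $\omega=\gamma L_\ell\max\{1,L_\Theta\}$.
\end{proof}

\section{Norm conventions}\label{app:norms}

This appendix is not part of the proof.
It checks that our choice of norms loses nothing relative to~\cite{source}, where one $p$-norm is used for vectors and the induced norm is used for matrices.

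For $p=2$, the statements agree.
The proof in~\cite{source} also uses $\lVert x\rVert+|y|\leq\lVert(x,y)\rVert$, which corresponds to $p=1$ in~\eqref{eq:pair_norm}.
That convention is covered for any input norm, because a Euclidean Lipschitz bound of $\ell$ is also one for the $1$-norm.

Now let the inputs carry a general $p$-norm.
The spectral norm of a Hermitian matrix equals its spectral radius, so it is at most any induced norm.
Further, $\lVert w_j\rVert_*$ is the induced $p$-norm of the row $w_j^\top$.
Thus, Theorem~\ref{thm:full} implies the version with induced norms for every $p$.
For $p\leq2$, we have $\lVert w_j\rVert_*\leq\lVert w_j\rVert_p$, so the vector norm of $w_j$ may be used as well.

For $p>2$, the bound with the vector norm $\lVert w_j\rVert_p$ is false, as the following example shows.
Take one qubit, $N=1$, $H_1=\sigma_x/2$, $\calM=\sigma_z$, and $\theta_1=-\pi/2$.
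Then $f_\Theta(x)=\sin(w^\top x)$, where $w=w_1$, and $2\lVert\calM\rVert\lVert H_1\rVert=1$ in every induced $p$-norm.
Let $\calX$ be the $p$-ball of radius $1/32$ around the origin, $\calY=[-1,1]$, and $\ell(y,y')=|y-y'|$, so that we may take $M=L_\ell=2$.
Choose $\gamma=1/8$, $\delta=1/2$, and $n=1000$.
Placing centers along $\{0\}\times\calY$ shows that $K\leq32$ for every $d$.
The claimed bound is therefore below $0.7$ whenever $\lVert w\rVert_p\leq1$.

Let the data be $y=1$ and $x=d^{-1/p}s/32$, with $s$ uniform on $\{-1,1\}^d$.
By symmetry, $\calR(f_\Theta)=1$ for every $w$.
Given the sampled sign vectors $s_1,\dots,s_n$, choose
\begin{align}
w=16\pi\,d^{1/p-1}\sum_{m=1}^ns_m.
\end{align}
As $d\to\infty$, we have $\lVert w\rVert_p\leq16\pi n\,d^{2/p-1}\to0$.
For $m\neq k$, the variable $s_m^\top s_k/d$ has mean zero and variance $1/d$.
Hence, $w^\top x_k\to\pi/2$ for each $k$, and $\calR_n(f_\Theta)\to0$, both in probability.
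The generalization error thus exceeds the claimed bound with probability tending to one.

\end{document}
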